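\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\wt}{\mathrm{wt}}

\title{Goal-Gradient Q-Learning Can Be Exponentially More Efficient than DDPG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A goal-conditioned critic can be trained on the gradient of its Bellman target with respect to the goal, as well as on the target's value. Levine and Feizi, who introduced this loss as ReenGAGE, exhibited environments with $d$-dimensional goals in which it needs $O(d)$ replay transitions and DDPG needs $\Omega(d^2)$. They also noted that goal relabeling might remove the gap. We show that the gap can be exponential and can survive relabeling. We give deterministic environments, with linear rewards in both a dense and a sparse form, in which ReenGAGE learns an optimal policy from $O(d)$ transitions. Any learner that uses only temporal-difference errors needs $2^{\Omega(d)}$ transitions to earn more than half of the optimal return, even if it explores freely and relabels each transition with $d-1$ adaptively chosen goals. With $d$ goals the gap disappears. We also determine the largest possible gap for Bellman errors that are linear in the goal. If ReenGAGE succeeds from an episode of $n$ transitions with error tolerance $\delta\le(12d)^{-2}$, then learning with $k<d$ goals per transition takes $(1/\delta)^{\Theta(n(d-k))}$ episodes in the worst case.
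\end{abstract}

\section{Introduction}

Off-policy goal-conditioned reinforcement learning has two ways to extract more supervision from a stored transition. One is to relabel the transition with additional goals, as in HER \cite{her}. The other is ReenGAGE \cite{lf}, which adds to the DDPG critic loss \cite{ddpg} a term matching the goal gradient of the critic to that of its target.

The theoretical case for ReenGAGE rests on Propositions 1 and 2 of \cite{lf}. In two classes of environments governed by an unknown rotation of $\R^d$, it recovers the rotation from $O(d)$ transitions, while DDPG needs $\Omega(d^2)$. That lower bound concerns exact recovery, and it counts every relabeled copy as a new transition. It therefore says nothing once each transition is relabeled with order $d$ goals. Since a gradient consists of only $d$ numbers, one might expect a factor of $d$ to be the most it can gain. In this work we show that it can gain much more. Our main contributions are as follows:
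\begin{enumerate}
\item We raise the separation from $O(d)$ versus $\Omega(d^2)$ to $O(d)$ versus $2^{\Omega(d)}$, for both dense and sparse rewards (Propositions \ref{p:dense} and \ref{p:sparse}). The lower bound is for constant suboptimality. It counts environment transitions, and it holds for every value-only learner with up to $d-1$ goals per transition. The number $d-1$ cannot be increased.
\item We determine the worst-case cost of learning from $k$ goals per transition instead of the gradient, up to a constant factor in the exponent (Proposition \ref{p:law}). As a special case, for a buffer filled by a fixed behavior policy, ReenGAGE can need \emph{one} transition where learning without relabeling needs $2^{d-2}$.
\item We show that such gaps require a large hypothesis class. With polynomially many Lipschitz parameters, the gap is polynomial (Proposition \ref{p:param}).
\end{enumerate}

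\section{Preliminaries and Notation}

We consider deterministic goal-conditioned MDPs with transition function $\mathcal T$, known reward $R(s',g)$, discount $\gamma\in(0,1)$ and goals $g\in\R^d\setminus\{0\}$, where $d\ge2$. Vector norms are Euclidean unless marked otherwise, and logarithms are natural.

We keep the modeling assumptions of \cite{lf}. The learner knows a class $\mathcal H$ of environments that contains the true one, $h^*$. Each hypothesis $h\in\mathcal H$ supplies both a critic $Q_h$ and a policy $\pi_h$, which are the optimal ones for $h$. Learning means choosing a hypothesis. With current hypothesis $h$ and target hypothesis $h'$, the temporal-difference error of a tuple $(s,a,s',g)$ is
\[
\TD_{h,h'}=Q_h(s,a,g)-R(s',g)-\gamma Q_{h'}(s',\pi_{h'}(s',g),g).
\]
The two losses are averages over the replay buffer:
\[
\mathcal L_{\text{DDPG}}=\E\big[\TD_{h,h'}^2\big],\qquad
\mathcal L_{\text{ReenGAGE}}=\E\big[\TD_{h,h'}^2+\alpha\|\nabla_g\TD_{h,h'}\|^2\big],
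\]
where $\alpha>0$. The \emph{sparse} form of the ReenGAGE loss omits $\nabla_gR$ from the gradient term, and applies that term only to tuples with reward $0$.

\paragraph{Linear classes.}
We call $\mathcal H$ \emph{linear} if there are a constant $\beta>0$, a fixed function $o=o(s,a)$, and maps $z_h$ into the unit ball of $\R^d$, such that every transition of $h^*$ satisfies
\begin{equation}\label{e:linear}
\TD_{h,h'}=\beta\,g^T\big(z_h(o)-z_{h^*}(o)\big)\qquad\text{for all }h,h',g.
\end{equation}
We call $o$ the \emph{observation} and $z_{h^*}(o)$ the \emph{hidden vector} of the transition. Both examples of \cite{lf} are linear. There the hidden vector is the rotated action $Ua$, or zero on steps that ignore the action.

\paragraph{Value-only learners.}
A learner that reads the next state directly could compute the goal gradient for itself, so any lower bound must specify how the data are accessed. A \emph{$k$-goal learner} sees the observation of each transition. At any time it may select a stored transition and a goal $g$, and receive the exact value of $g^Tz_{h^*}(o)$. By \eqref{e:linear}, this is the same as receiving the TD error at $g$ for all pairs of hypotheses. It may use at most $k$ goals per transition. It may be randomized and adaptive, and it has unlimited computation.

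This model covers minimizing the DDPG loss with any initialization, optimizer, target schedule and tie-breaking rule, provided that goals are chosen from what the learner has seen. No relabeling corresponds to $k=1$. Hindsight goals are copied from the states themselves, so we treat them separately below. A $d$-goal learner recovers every hidden vector and can run ReenGAGE, so only $k\le d-1$ is of interest. We write $r=d-k$.

\section{Learning Efficiency}

\subsection{Dense Reward Example}

Fix $0<\delta\le1/(6d)$ and a matrix $H\in\F_2^{m\times n}$ of rank $m$. Define the speeds
\[
\rho_j=\tfrac12e^{-6\delta j},\qquad j=0,1,\dots,d,
\]
and say that a vector of norm $\rho_j$ has \emph{level} $j$. The class $\mathcal W(H,\delta)$ is as follows:
\begin{itemize}
\item A state is $s=(v,x,i)$, with a velocity $v$ in the unit ball of $\R^d$, a label $x\in[0,1)$ and a counter $i\in\{1,\dots,n\}$. Episodes start at $(0,x,1)$ with $x$ uniform, and data collection stops after $n$ steps.
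\item An action is $a=(u,b)$, with a unit vector $u\in\R^d$ and $b\in[0,1]^m$. It \emph{carries} the key $w\in\{0,1\}^m$ if $\|b-w\|_\infty<1/4$. An action carries at most one key.
\item $R(s,g)=g^Tv$.
\item An environment $h=(w,f)$ consists of a key $w$ and a measurable \emph{wind} $f(x,i)\in\R^d$ whose norm is always one of the $\rho_j$. Let $c(x)\in\F_2^n$ list the parities of the levels of $f(x,1),\dots,f(x,n)$. We require $Hc(x)=w$ for every $x$.
\item $\mathcal T(s,a)=(z_h(o),x,i+1)$, with the counter taken cyclically, where $o=(x,i,a)$ and
\[
z_h(o)=\begin{cases}u&\text{if $a$ carries $w$,}\\ f(x,i)&\text{otherwise.}\end{cases}
\]
\end{itemize}
The agent is thus rewarded for moving in the direction of the goal. It can steer if it has the key, and otherwise it drifts with the wind. The optimal critic and policy are
\begin{equation}\label{e:Q}
Q_h(s,a,g)=g^Tz_h(o)+\frac{\gamma\|g\|}{1-\gamma},\qquad \pi_h(s,g)=\Big(\frac g{\|g\|},\,w\Big),
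\end{equation}
and the class is linear with $\beta=1$. No critic or policy depends on the current velocity. A query at $g$ therefore reveals the reward, the critic value and the target value separately. A policy with the wrong key earns at most half of the optimal return, from every state and for every goal.

\begin{proposition}\label{p:dense}
Let $d\ge2$, $n\ge6$, $m=\lfloor n/3\rfloor$ and $\delta=1/(192d)$. There is a matrix $H$ for which the following hold in $\mathcal W(H,\delta)$.
\begin{enumerate}
\item[(a)] On any single episode of $n$ transitions, with any actions, goals and target hypothesis, the ReenGAGE loss has minimum $0$. Every hypothesis with loss at most $\alpha\delta^2/n$ has an optimal policy.
\item[(b)] Consider any $(d-1)$-goal learner that chooses its own actions and collects fewer than $2^{m-2}$ transitions. In some environment of the class, with probability greater than $1/2$, its output earns at most half of the optimal return.
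\item[(c)] Suppose that the true wind never has level $0$. Take a buffer of episodes with distinct labels, in which no action carries the true key. Pair each transition with at most $d-1$ goals, chosen in any way, including in hindsight. Then every key that no action in the buffer carries belongs to a hypothesis with zero DDPG loss.
\end{enumerate}
\end{proposition}

Proofs are given in the appendix. For $d\ge8$, take $n=d-2$. States and actions then have dimension $O(d)$. ReenGAGE needs $d-2$ transitions, and its loss only has to be minimized to accuracy of order $\alpha/d^3$. Value-only learning needs $2^{d/3-O(1)}$ transitions.

For this choice of $n$, part (c) covers HER with unlimited resampling, because an episode offers at most $n$ achieved goals besides its own goal. Suppose that exploration is uniformly random and that the buffer has fewer than $2^m-1$ transitions. With probability at least $1-2^{-m}$ no action carries the true key, and the DDPG+HER loss then has a global minimizer with a wrong key. This is the sense in which DDPG fails in \cite{lf}.

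The mechanism is as follows. The goal gradient reveals the wind vector, and so its level. With $d-1$ goals one component of the wind stays unknown, and this blurs the level by a constant amount. The key is encoded so that every parity of its bits depends on many levels, and the blurs multiply.

\subsection{Sparse Reward Case}

The separation does not depend on access to $\nabla_gR$. To show this, we use the store-and-release device of \cite{lf}. Keys, winds and actions are unchanged, and the rest is modified as follows:
\begin{itemize}
\item A state is $s=(v^1,v^2,x,i,\varphi)$, with a phase $\varphi\in\{0,1\}$. Episodes start at $(0,0,x,1,0)$ and last $2n$ steps. The observation is $(x,i,a,\varphi)$.
\item $R(s,g)=g^Tv^1$.
\item $\mathcal T(s,a)=\begin{cases}(0,\,z_h(x,i,a),\,x,\,i,\,1)&\text{if }\varphi=0,\\ (v^2,\,0,\,x,\,i+1,\,0)&\text{if }\varphi=1.\end{cases}$
\end{itemize}
Every step on which the action matters has reward zero.

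\begin{proposition}\label{p:sparse}
With the parameters and matrix of Proposition \ref{p:dense}, this class is linear and satisfies parts (b) and (c). On any single episode of $2n$ transitions, every hypothesis whose sparse ReenGAGE loss is within $\alpha\gamma^2\delta^2/(2n)$ of the minimum has an optimal policy.
\end{proposition}

\subsection{The Largest Possible Gap}

We now consider arbitrary linear classes, with a buffer that is given to the learner, as in \cite{lf}. A \emph{problem} consists of the following:
\begin{itemize}
\item A linear class $\mathcal H$.
\item A pseudometric $\dist$ on $\mathcal H$, such as a distance between policies.
\item An initial distribution and a behavior policy, which generate i.i.d.\ episodes with observations $o_1,\dots,o_n$.
\end{itemize}
The problem is \emph{$(n,\delta,\epsilon)$-stable} if, for every $h^*$, with probability at least $9/10$ over one episode,
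\begin{equation}\label{e:stable}
\max_{i\le n}\|z_h(o_i)-z_{h^*}(o_i)\|\le\delta\ \Longrightarrow\ \dist(h,h^*)\le\epsilon\qquad\text{for all }h\in\mathcal H.
\end{equation}
Stability says that approximately minimizing the ReenGAGE loss on one episode succeeds. Indeed, if $e$ is the maximum in \eqref{e:stable}, then for unit goals that loss lies between $\alpha\beta^2e^2/n$ and $(1+\alpha)\beta^2e^2$. For general classes we assume that the events and maps used in the proofs are measurable.

For a stable problem, consider the least number of episodes from which some $k$-goal learner outputs $h$ with $\dist(h,h^*)\le2\epsilon$, with probability at least $3/4$ for every $h^*$. Let $K^*(n,d,k,\delta)$ be the supremum of this number over all $\epsilon\ge0$ and all $(n,\delta,\epsilon)$-stable problems.

\begin{proposition}\label{p:law}
Let $n\ge1$, $1\le k\le d-1$, $r=d-k$ and $0<\delta\le1/(6d)$. Then
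\[
\frac12\Big(\frac1{12d\delta}\Big)^{nr/2}\ \le\ K^*(n,d,k,\delta)\ \le\ \Big(\frac{12d^2}{\delta}\Big)^{6nr}.
\]
In particular, if $\delta\le(12d)^{-2}$, then $\delta^{-nr/8}\le K^*\le\delta^{-12nr}$.
\end{proposition}

The cost is thus exponential in $nr$, the total number of goal directions left out of an episode. The upper bound does not depend on the size of the class. The lower bound is attained by $\mathcal W(H,\delta)$ with $H=(1,\dots,1)$. Taking $n=1$ and $\delta=1/(48d)$ gives a class in which ReenGAGE needs one transition, while a $k$-goal learner needs $2^{d-k-1}$.

Our classes have infinitely many degrees of freedom, whereas a rotation has $O(d^2)$. Some such enlargement is necessary.

\begin{proposition}\label{p:param}
Consider an $(n,\delta,\epsilon)$-stable problem. Suppose there are $M$ hypotheses such that every map $z_h$ is uniformly within $\delta/(2\sqrt d)$ of one of their maps. Then a $1$-goal learner achieves $\dist(h,h^*)\le\epsilon$ with probability at least $3/4$ from $\lceil2\log(4M)\rceil$ episodes.
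\end{proposition}

If $z_h$ is $L$-Lipschitz in a parameter in the unit ball of $\R^p$, we can take $M\le(1+4L\sqrt d/\delta)^p$. The gap is then at most $p$, up to a logarithmic factor.

\section{Related Works}

The closest work is that of Levine and Feizi \cite{lf}, from which we take the loss, the modeling assumptions, the linear rewards and the sparse-reward device. To our knowledge, their factor of $d$ was the largest separation known for this loss. Gradient matching also appears in attention transfer \cite{zk} and Sobolev training \cite{sobolev}. Milli et al.\ \cite{milli} recover two-layer ReLU networks from gradient queries, with a saving over value queries that is again about a factor of the dimension. Recent work in reinforcement learning matches action gradients of returns \cite{debes} or state Jacobians of policies \cite{zhou}. For linear rewards, the goal gradient of the optimal critic is the vector of successor features \cite{sf} of the optimal policy.

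Our access model is adapted from Sun et al.\ \cite{sun}, who define model-free algorithms as those that see states only through a class of value functions. They prove an exponential separation between model-based and model-free learning. Their lower bound permits unlimited evaluations of the value functions, and so applies equally to methods that differentiate them in the goal. Our separation is between two model-free losses. Letcher et al.\ \cite{letcher} ask how many goals are needed for Q-values to determine the dynamics. Their results concern identification from given Q-functions, whereas we count transitions under a goal budget for each one.

Our proofs use several known ideas. Encoding a secret as a syndrome is the coset coding of Wyner \cite{wyner} and Ozarow and Wyner \cite{ow}. Bounding the resulting leakage by a Fourier sum over a code is standard in leakage-resilient secret sharing \cite{bdir}. Learning from a few coordinates of each example was studied by Ben-David and Dichterman \cite{rfa}; our learners may instead measure arbitrary directions. That projections wash out the structure of high-dimensional data is a classical observation \cite{df}. Our upper bound uses the inversion formula for the Radon transform over planes \cite{helgason}. It reuses one set of random measurements for many estimates, as in classical shadows \cite{hkp}.

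\section{Limitations and Conclusion}

Our environments are worst-case constructions. They do not change the bounds for the rotation classes of \cite{lf}, and, like those bounds, they concern loss minimization rather than the training of neural networks. For hindsight goals we show only that the DDPG loss has bad global minimizers. A hindsight goal displays the hidden vector, so a learner designed to read it can succeed. The lower bound of Proposition \ref{p:law} uses a behavior policy that never tries a key; for learners that explore, we prove the bound $2^{\Omega(n)}$ of Proposition \ref{p:dense}. The constants in the two exponents of Proposition \ref{p:law} do not match.

Within linear classes, the results settle how much a goal gradient can be worth. Relabeling with $d$ goals reproduces it, and leaving out even one of these goals can cost exponentially many transitions. It would be interesting to know whether large gaps also occur for the indicator rewards of goal-reaching tasks.

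\appendix
\section{Proofs}

\subsection{Lemmas for the Class $\mathcal W(H,\delta)$}

\subsubsection*{Problem setting}
\begin{itemize}
\item $H\in\F_2^{m\times n}$ has rank $m$, and $0<\delta\le1/(6d)$.
\item $1\le k\le d-1$, $r=d-k$ and $\theta=6\delta$.
\item With $\wt$ denoting Hamming weight, we put
\[
\eta=(12d\delta)^{r/2},\qquad \kappa=\sum_{\lambda\in\F_2^m\setminus\{0\}}\eta^{\wt(\lambda^TH)}.
\]
\item $\|\cdot\|_1$ is the total mass of a signed measure. The total variation distance between two laws is half the mass of their difference.
\end{itemize}

\subsubsection*{Analysis}
We first verify \eqref{e:Q}. No step earns more than $\|g\|$, and the action $(g/\|g\|,w)$ earns exactly this. The optimal value is therefore $\|g\|/(1-\gamma)$ in every state of every environment, which gives \eqref{e:Q}. It follows that $Q_{h'}(s',\pi_{h'}(s',g),g)=\|g\|/(1-\gamma)$ for every $h'$, and \eqref{e:linear} holds with $\beta=1$. A policy with the wrong key earns at most $\|g\|/2$ per step.

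\begin{lemma}\label{l:decode}
If $\|z_h(o_i)-z_{h^*}(o_i)\|\le\delta$ on all $n$ steps of an episode, then $h$ and $h^*$ have the same key.
\end{lemma}
\begin{proof}
Suppose that some action carries the key of one of the two environments. That environment produces a unit vector. The other then produces a vector of norm at least $1-\delta>1/2$, so the action carries its key too, and the keys agree.

Otherwise both environments produce wind on every step. Since $d\theta\le1$, consecutive speeds satisfy
\[
\rho_j-\rho_{j+1}=\rho_{j+1}(e^\theta-1)\ge\frac{\theta}{2e}>\delta .
\]
The two winds therefore have the same levels in this episode, and both keys equal $Hc(x)$.
\end{proof}

We will use the following bound. If $X$ is one coordinate of a uniform point on the unit sphere of $\R^p$, with $p\ge2$, then
\begin{equation}\label{e:coord}
\Pr[|X|\le t]\le t\sqrt p\qquad(t\ge0).
\end{equation}
For $p=2$ and $t\le1$, the probability is $\frac2\pi\arcsin t\le t$. For $p\ge3$, the density of $X$ is at most $\Gamma(\frac p2)/(\sqrt\pi\,\Gamma(\frac{p-1}2))$, which is at most $\sqrt{p/(2\pi)}$ by log-convexity of $\Gamma$.

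Let $J=\varepsilon_1+\dots+\varepsilon_d$ be a sum of independent fair bits, and let $O$ be an independent uniform unit vector in $\R^d$. For $c\in\{0,1\}$, let $\mu_c$ be the law of $\rho_JO$ conditioned on $J\equiv c\pmod 2$. Let $\nu_c$ be the law of the first $k$ coordinates under $\mu_c$. Put
\[
\nu=\frac{\nu_0+\nu_1}2,\qquad\chi=\frac{\nu_0-\nu_1}2 .
\]

\begin{lemma}\label{l:blur}
$\|\chi\|_1\le\eta$.
\end{lemma}
\begin{proof}
Delete the last coordinate of a uniform unit vector in $\R^p$ and renormalize. The result is a uniform unit vector in $\R^{p-1}$, independent of the deleted coordinate $X_p$. Applying this for $p=d,\dots,k+1$, we can write the first $k$ coordinates of $\rho_JO$ as
\[
Y=\tfrac12e^{-S}O',\qquad S=\sum_{p=1}^d\theta\varepsilon_p+\sum_{p=k+1}^d\tau_p,\qquad \tau_p=-\tfrac12\log(1-X_p^2).
\]
Here $O'$ is a uniform unit vector in $\R^k$, and $O'$, the $\varepsilon_p$ and the $\tau_p$ are all independent.

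The parity of $J$ is a fair bit, so $\chi(\cdot)=\E[(-1)^J\mathbf 1\{Y\in\cdot\}]$. Hence $\|\chi\|_1$ is at most the mass of $\E[(-1)^J\mathbf 1\{S\in\cdot\}]$. By independence, this signed measure is a convolution of $d$ factors, one for each $p$. For $p\le k$, the factor is half the difference of two point masses, and has mass $1$. For $p>k$, it has density $\frac12(q_p(\tau)-q_p(\tau-\theta))$, where $q_p$ is the density of $\tau_p$.

The variable $1-X_p^2$ has law $\mathrm{Beta}(\frac{p-1}2,\frac12)$, so
\[
q_p(\tau)\propto e^{-(p-1)\tau}(1-e^{-2\tau})^{-1/2}\qquad(\tau>0),
\]
which is decreasing. Thus $q_p(\tau)-q_p(\tau-\theta)$ is positive on $(0,\theta)$, is negative afterwards, and integrates to zero. By \eqref{e:coord}, the mass of the factor is
\[
\Pr[\tau_p\le\theta]=\Pr[X_p^2\le1-e^{-2\theta}]\le\Pr[|X_p|\le\sqrt{2\theta}]\le\sqrt{2d\theta}.
\]
Mass is submultiplicative under convolution, so $\|\chi\|_1\le(2d\theta)^{r/2}=\eta$.
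\end{proof}

\begin{lemma}\label{l:lower}
Consider a $k$-goal learner that never uses more than $K$ episodes and never plays more than $T$ actions that carry a key. For every $\xi>0$, there is an environment in which it outputs the correct key with probability at most
\[
(T+1)2^{-m}+K\kappa/2+\xi .
\]
\end{lemma}
\begin{proof}
We draw the environment at random and bound the average probability of success. Choose $w$ uniformly. Split $[0,1)$ into $I$ equal intervals, on each of which $f$ will be constant in $x$. Independently for each interval, draw $c$ uniformly from the solutions of $Hc=w$, and then draw the $n$ wind vectors independently from $\mu_{c_1},\dots,\mu_{c_n}$.

Draw the labels of the $K$ episodes in advance. They fall in distinct intervals except with probability at most $K^2/I$, which is below $\xi$ for large $I$. Condition on labels in distinct intervals. Given $w$, the $K$ blocks of $n$ wind vectors are then i.i.d.

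\emph{Step 1: removing the effect of actions.}
Let $\mathcal A_w$ be the event that some action carries $w$ or that the output has key $w$. Success implies $\mathcal A_w$. Consider a modified experiment in which the hidden vector is the wind whatever the action. The two experiments agree until the first action that carries $w$, so $\mathcal A_w$ has the same probability in both. From now on we use the modified experiment.

\emph{Step 2: removing the choice of goals.}
By Gram--Schmidt, we may assume that the goals used on any one transition are orthonormal. Condition on $w$, on the norms of all wind vectors, and on the learner's random bits. The wind vectors are then independent and uniform on their spheres. By induction on the queries, given the answers so far they remain independent, and each is uniform on the part of its sphere that agrees with its own answers.

Suppose that a vector of norm $\rho$ has given answers $y_1,\dots,y_{j-1}$. Whatever direction is chosen next, the answer is distributed as one coordinate of a uniform point on the sphere in $\R^{d-j+1}$ of squared radius $\rho^2-\sum_{l<j}y_l^2$. The run therefore has the same law if the $j$th query to each vector is answered with that vector's $j$th coordinate. So the run can be simulated from the first $k$ coordinates of the $Kn$ wind vectors, by a rule that does not depend on $w$.

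\emph{Step 3: one episode.}
Given $w$, the first $k$ coordinates of the wind vectors in one episode have law
\[
\Lambda_w=2^{m-n}\sum_{c:\,Hc=w}\ \bigotimes_{i=1}^n\nu_{c_i}.
\]
Substitute $\mathbf 1\{Hc=w\}=2^{-m}\sum_\lambda(-1)^{\lambda^Tw+\lambda^THc}$ and sum over $c\in\F_2^n$. This gives
\[
\Lambda_w=\sum_{\lambda\in\F_2^m}(-1)^{\lambda^Tw}\bigotimes_{i=1}^n\frac{\nu_0+(-1)^{(\lambda^TH)_i}\nu_1}{2}.
\]
The term $\lambda=0$ is $\nu^{\otimes n}$. Every other term has $\wt(\lambda^TH)$ factors equal to $\chi$, and its remaining factors equal $\nu$. By Lemma \ref{l:blur}, $\|\Lambda_w-\nu^{\otimes n}\|_1\le\kappa$. Hence the total variation distance between $\Lambda_w^{\otimes K}$ and $\nu^{\otimes nK}$ is at most $K\kappa/2$.

\emph{Step 4: conclusion.}
Run the simulation of Step 2 on a sample from $\nu^{\otimes nK}$, and call the law of this run $\Pr_0$. It does not depend on $w$. At most $T+1$ of the events $\mathcal A_w$ occur in any run, so $\sum_w\Pr_0[\mathcal A_w]\le T+1$. By Step 3, the probability of $\mathcal A_w$ under key $w$ is at most $\Pr_0[\mathcal A_w]+K\kappa/2$. Averaging over $w$ gives the stated bound for the random environment, and hence for some fixed environment.
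\end{proof}

\subsection{Proposition \ref{p:dense} (Dense rewards)}

\subsubsection*{Problem setting}
We take $k=d-1$ and $\delta=1/(192d)$, so that $\eta=1/4$. If $H$ is uniformly random, then $\lambda^TH$ is uniform for each $\lambda\ne0$. Since $n\ge3m$,
\[
\E\,\kappa\le2^m\Big(\frac{1+\eta}2\Big)^n\le2^m\Big(\frac58\Big)^{3m}\le2^{-m}.
\]
Fix a matrix $H$ with $\kappa\le2^{-m}$. It has rank $m$, because a nonzero $\lambda$ with $\lambda^TH=0$ would contribute $1$ to $\kappa$.

\subsubsection*{Analysis}
\emph{Part (a).} Put $e_i=z_h(o_i)-z_{h^*}(o_i)$. By \eqref{e:linear}, the loss is
\[
\frac1n\sum_{i=1}^n\big[(g_i^Te_i)^2+\alpha\|e_i\|^2\big].
\]
It vanishes at $h^*$. If it is at most $\alpha\delta^2/n$, then $\|e_i\|\le\delta$ for every $i$. By Lemma \ref{l:decode}, $h$ has the true key, so $\pi_h$ is optimal.

\emph{Part (b).} A learner with $N\le2^{m-2}-1$ transitions satisfies Lemma \ref{l:lower} with $K=T=N$. In some environment it therefore finds the key with probability at most $\frac14+\frac18+\xi$, which is below $\frac12$ for small $\xi$.

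\emph{Part (c).} Let $\tilde w$ be a key that no buffer action carries, and choose $\tilde c$ with $H\tilde c=\tilde w$. Consider a buffer transition with label $x$, counter $i$ and hidden vector $z=f(x,i)$. Let $P$ project onto the span of its goals, and let $e$ be a unit vector orthogonal to that span. Since $z$ does not have level $0$, we have $\|Pz\|\le\rho_1\le\rho_{\tilde c_i}$. Define
\[
\tilde f(x,i)=Pz+\sqrt{\rho_{\tilde c_i}^2-\|Pz\|^2}\;e .
\]
Each pair $(x,i)$ occurs at most once in the buffer, so this is well defined. At all other pairs, let $\tilde f(x,i)$ be a fixed vector of level $\tilde c_i$. Then $(\tilde w,\tilde f)$ belongs to the class. On each buffer transition it predicts a vector with the same inner products as $z$ with all the goals used. By \eqref{e:linear}, its DDPG loss is zero. \qed

\subsection{Proposition \ref{p:sparse} (Sparse rewards)}

\subsubsection*{Problem setting}
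From a state with $\varphi=0$, the optimal policy earns $\|g\|$ on every second step. Its value is $V(g)=\gamma\|g\|/(1-\gamma^2)$ in every environment. The policy $\pi_h$ is as in \eqref{e:Q}, and
\[
Q_h(s,a,g)=\begin{cases}\gamma\,g^Tz_h(x,i,a)+\gamma^2V(g)&\text{if }\varphi=0,\\ g^Tv^2+\gamma V(g)&\text{if }\varphi=1.\end{cases}
\]

\subsubsection*{Analysis}
On a step with $\varphi=0$, the reward is zero and the target is $\gamma g^Tz_{h^*}+\gamma^2V(g)$. The TD error is therefore $\gamma g^T(z_h-z_{h^*})$. On a step with $\varphi=1$, the target is $g^Tv^2+\gamma V(g)$, and the TD error is zero. Thus the class is linear with $\beta=\gamma$, where the hidden vector is taken to be $0$ when $\varphi=1$.

The sparse gradient term is active on every step with $\varphi=0$, and there it equals $\alpha\gamma^2\|z_h-z_{h^*}\|^2$. On a step with $\varphi=1$, it is either inactive or equal to $\alpha\|v^2\|^2$, which does not depend on $h$. Write $e_i$ for $z_h-z_{h^*}$ on the $i$th step with $\varphi=0$. The loss of $h$ exceeds that of $h^*$ by
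\[
\frac{\gamma^2}{2n}\sum_{i=1}^n\big[(g_i^Te_i)^2+\alpha\|e_i\|^2\big].
\]
So $h^*$ is a minimizer, and an excess of at most $\alpha\gamma^2\delta^2/(2n)$ forces $\|e_i\|\le\delta$ for every $i$. Lemma \ref{l:decode} then gives the true key.

Steps with $\varphi=1$ reveal nothing to a value-only learner and add nothing to the DDPG loss. The other steps have exactly the hidden vectors of the dense class. A wrong key earns at most $V(g)/2$ from the start of an episode. Parts (b) and (c) therefore carry over, with returns measured from the start of an episode. \qed

\subsection{Proposition \ref{p:law} (Worst-case gap)}

\subsubsection*{Lower bound}
Use $\mathcal W(H,\delta)$ with $m=1$ and $H=(1,\dots,1)$, so that $\kappa=\eta^n$. Let $\dist$ be $0$ between hypotheses with the same key and $1$ otherwise, and let $\epsilon=0$. The behavior policy draws $u$ uniformly from the sphere and $b$ uniformly from $[1/4,3/4]$, so it never carries a key. The problem is stable by Lemma \ref{l:decode}. By Lemma \ref{l:lower} with $T=0$, succeeding with probability $3/4$ in every environment requires $\frac34\le\frac12+K\eta^n/2$. That is, $K\ge\eta^{-n}/2$.

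\subsubsection*{Upper bound}
We use the inversion formula for the Radon transform over planes \cite[Chapter I, \S6]{helgason}. Let $t\ge1$ be an integer with $2t<D$, and let $W$ be a uniformly random $2t$-dimensional subspace of $\R^D$. For every $G\in C_c^\infty(\R^D)$ and $z\in\R^D$,
\begin{equation}\label{e:radon}
\E\int_{z+W}(-\Delta)^tG=C_{D,t}\,G(z),\qquad C_{D,t}=(4\pi)^t\,\frac{\Gamma(D/2)}{\Gamma(D/2-t)}.
\end{equation}
Here $\Delta$ is the Laplacian on $\R^D$, and the integral is with respect to Lebesgue measure on the plane. Note that $C_{D,t}=(4\pi)^t\prod_{j=1}^t(D/2-j)\ge(4\pi)^t/2$.

On $(\R^D)^n$, we measure distance by the largest of the $n$ Euclidean distances.

\begin{lemma}\label{l:estimate}
Let $D=k+2t$ with $k,t\ge1$, let $0<\delta\le1$, and let $A\subset(\R^D)^n$ be a nonempty subset of the product of unit balls. Let $P_1,\dots,P_n$ be independent projections onto uniformly random $k$-dimensional subspaces of $\R^D$. There is a function $F:(\R^D)^n\to[0,1]$ such that:
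\begin{enumerate}
\item[(i)] $F=1$ on $A$, and $F=0$ at distance $\delta$ or more from $A$.
\item[(ii)] There is a function $\hat F$ of $(P_i,P_iz_i)_{i\le n}$ with $|\hat F|\le(3D^2/\delta)^{2tn}$ and $\E\hat F=F(z_1,\dots,z_n)$ for all $z_1,\dots,z_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\ell=\delta/D^{3/2}$. Let $\psi$ be the convolution of $2t$ copies of the uniform density on $[-\ell/2,\ell/2]^D$ with one smooth density supported in the interior of that cube. Since $2t+1\le D$, the smooth density $\psi$ is supported in the open ball of radius $\delta/2$.

A first partial derivative of the uniform density is a measure of mass $2/\ell$. The operator $\Delta^t$ is a sum of $D^t$ partial derivatives of order $2t$. Placing one derivative on each uniform factor gives
\[
\|\Delta^t\psi\|_1\le D^t(2/\ell)^{2t}=(2D^2/\delta)^{2t}.
\]

Let $F$ be the convolution of $\psi^{\otimes n}$ with the indicator of the open $\delta/2$-neighborhood of $A$. Then (i) holds, and $F$ is smooth and supported in a product of balls of radius $2$.

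Let $W_i=\ker P_i$. The plane $z_i+W_i$ is determined by $(P_i,P_iz_i)$. Writing $\Delta_i$ for the Laplacian in the $i$th argument, define
\[
\hat F=C_{D,t}^{-n}\int_{z_1+W_1}\cdots\int_{z_n+W_n}(-\Delta_1)^t\cdots(-\Delta_n)^tF .
\]
Applying \eqref{e:radon} in each argument gives $\E\hat F=F(z_1,\dots,z_n)$. The integrand is bounded by $\|\Delta^t\psi\|_1^n$. Each plane meets the ball of radius $2$ in a set of volume at most $(4\pi)^t/t!\le2C_{D,t}$. Hence
\[
|\hat F|\le\big(2(2D^2/\delta)^{2t}\big)^n\le(3D^2/\delta)^{2tn}.\qedhere
\]
\end{proof}

Now take any $(n,\delta,\epsilon)$-stable problem. Put $t=\lceil r/2\rceil$ and $D=k+2t\in\{d,d+1\}$. If $D=d+1$, append a zero coordinate to all vectors $z_h(o)$. In either case, a projection of a hidden vector onto a $k$-dimensional subspace of $\R^D$ can be computed from $k$ goals, namely the first $d$ coordinates of the vectors in a basis. Put $B=12d^2/\delta$. Since $D\le2d$ and $t\le r$, Lemma \ref{l:estimate} gives $|\hat F|\le B^{2nr}$.

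\emph{Candidates.} Fix a $\delta/2$-net of the unit ball of $\R^d$ with at most $(5/\delta)^d$ points. Let $o_1,\dots,o_n$ be the observations of the first episode. For each $n$-tuple $(\zeta_1,\dots,\zeta_n)$ of net points, select a hypothesis $q$ with $\|z_q(o_i)-\zeta_i\|\le\delta/2$ for all $i$, if one exists. This gives at most $M=(5/\delta)^{nd}$ candidates. For the tuple nearest to the true hidden vectors such a hypothesis exists, since $h^*$ qualifies, and the selected one satisfies the premise of \eqref{e:stable}. So with probability at least $9/10$, some candidate is within $\epsilon$ of $h^*$.

\emph{Scores.} For a candidate $q$ and a fresh episode with observations $o_1,\dots,o_n$, apply Lemma \ref{l:estimate} to the set
\[
A_q=\{(z_h(o_1),\dots,z_h(o_n)):\dist(h,q)\le\epsilon\},
\]
which the learner knows. Define the score of $q$ to be the expectation, over the episode, of the resulting function $F$ at the true hidden vectors.

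If $\dist(q,h^*)\le\epsilon$, the true hidden vectors always lie in $A_q$, so the score is $1$. Suppose instead that $\dist(q,h^*)>2\epsilon$. Whenever $F>0$, some $h$ with $\dist(h,q)\le\epsilon$ satisfies the premise of \eqref{e:stable}. Such an $h$ has $\dist(h,h^*)>\epsilon$, so \eqref{e:stable} fails on this episode. The score is therefore at most $1/10$.

\emph{Selection.} Collect $\lceil13B^{4nr}\log(20M)\rceil$ fresh episodes, and measure one independent random projection of each hidden vector. These same measurements give an unbiased estimate $\hat F$ of every candidate's score from every episode. By Hoeffding's inequality and a union bound, all the empirical means are within $0.4$ of the scores with probability at least $9/10$. Output the candidate with the largest mean. With probability at least $4/5$, it is within $2\epsilon$ of $h^*$.

Since $B\ge48$, the total number of episodes is at most
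\[
2+13B^{4nr}\big(3+nd\log(5/\delta)\big)\le4nB\cdot B^{4nr}\le B^{6nr}.
\]

Finally, suppose that $\delta\le(12d)^{-2}$. Then $12d\delta\le\delta^{1/2}$, $B\le\delta^{-2}$ and $\delta^{-1/8}\ge2$, which gives the last claim of the proposition. \qed

\subsection{Proposition \ref{p:param} (Small classes)}

Query each transition at an independent uniform unit goal $g$. Discard any of the $M$ hypotheses $q$ for which
\[
|g^T(z_q(o)-z_{h^*}(o))|>\frac{\delta}{2\sqrt d}
\]
on some transition, and output any survivor. The hypothesis that approximates $h^*$ always survives.

Suppose that $\dist(q,h^*)>\epsilon$. By stability, with probability at least $9/10$ an episode contains a transition with $\|z_q(o)-z_{h^*}(o)\|>\delta$. By \eqref{e:coord}, the first such transition discards $q$ with probability at least $1/2$. So $q$ survives each episode with probability at most $0.55<e^{-1/2}$. After $\lceil2\log(4M)\rceil$ episodes, the probability that any such $q$ survives is at most $1/4$. \qed

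\end{document}
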